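# Exact Minimization of the Truncated Huber Model on Trees with Complexity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated Huber penalty in the gradient domain removes noise without shrinking jumps, but the resulting model is non-convex. It can be minimized exactly on a path. This paper asks whether that remains possible when the domain branches. We prove that it does: on every tree with $n$ vertices and for all weights, a global minimizer is computable in $O(n^3\log n)$ arithmetic operations, without discretizing the intensities. The main step shows that each value function is a minimum of at most $(4n^2+2)/3$ parabolas, and this quadratic order is attained. The result depends on both the range and the domain of the signal. With two channels sharing one edge set, the problem is NP-hard on trees of maximum degree four, even with fixed uniform parameters. With one channel, the weighted problem is NP-hard at treewidth two. The method also gives a polynomial bound for the truncated total variation algorithm of Kolmogorov, Pock, and Rolínek.

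**Key words.** truncated Huber penalty, signal denoising, global optimization, dynamic programming, trees, NP-hardness

**MSC codes.** 90C26, 90C39, 68Q25, 94A12

## 1. Introduction

Edge-preserving denoising estimates a piecewise smooth signal $x$ from an observation $b$. The samples are indexed by the vertices of a graph $(V,E)$ with $n=|V|$. This graph is a path for a time series, a grid for an image, and a tree for data on a river network, a vessel system, or a spanning tree of an image.

Yang, Morigi, Ng, and Wen [13] studied the truncated Huber (TH) penalty $\phi_\mu(t)=\min(1,t^2/\mu^2)$, together with a weighted variant and a gradient-domain variant. Combining the two variants gives the model
$$
\min_{x\in\mathbb R^V}\ \mathcal G(x):=\sum_{v\in V}a_v(x_v-b_v)^2+\sum_{e=uv\in E}\tau_e\,\phi_{\mu_e}(x_u-x_v), \tag{1.1}
$$
where $a_v\ge0$ and $\tau_e,\mu_e>0$. We put $\lambda_e=\tau_e/\mu_e^2$, so that an edge costs $\min(\tau_e,\lambda_e(x_u-x_v)^2)$. The choice $a_v=\alpha/2$, $\tau_e=1$, $\mu_e=\mu$ is the gradient-domain model of [13], which is also the weak string or membrane of Blake and Zisserman [3].

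In [13] this model is treated by block coordinate descent, whose fixed points can be far from optimal. For example, take one edge with $a_v=\tau=1$, $b=(0,h)$, and $\lambda h^2$ slightly above $1$. Then $x=b$ is a fixed point of value $1$, while the minimum is $\lambda h^2/(1+2\lambda)$.

Exact methods are known in several related settings. On a path, dynamic programming over the last jump solves the model in polynomial time [6], and in $O(n^2)$ operations [12]. This approach enumerates intervals, and a tree can have exponentially many connected subsets. With a general forward operator, the problem is NP-hard already on a path [1]. On trees, Bhathena et al. [2] solve quadratic problems in $O(n^2)$ time when the indicator variables sit on the vertices. Kolmogorov, Pock, and Rolínek [9] pass piecewise linear functions along a tree. They obtain polynomial bounds for total variation, but state that they have none when the edge terms are truncated. Kuric, Ahmetspahic, and Pock [10] treat piecewise quadratic terms, with an exponential worst-case bound in the non-convex case. To our knowledge, no polynomial-time algorithm for (1.1) on trees was known.

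The difficulty is that one truncation can double the number of pieces of a value function. We show that these doublings accumulate only to quadratic order (Theorem 2.3), and that this order is sharp (Theorem 2.4). Consequently, (1.1) is solvable on trees in strongly polynomial time (Theorem 3.1). The same decomposition supplies the bound missing in [9] (Theorem 3.2). On a path the number of channels does not affect polynomial solvability, whereas on a tree two channels already make the problem NP-hard (Theorem 4.1). Hardness also appears for one channel on a chain of triangles (Theorem 4.2).

Section 2 analyzes the value functions, and section 3 gives the algorithm. Section 4 contains the hardness results, and section 5 concludes.

## 2. Truncated Huber-penalized model on trees

As in [13], we write $\mathcal G(x)=\min_{\omega\in\{0,1\}^E}\mathcal J(x,\omega)$, where
$$
\mathcal J(x,\omega)=\sum_v a_v(x_v-b_v)^2+\sum_{e=uv}\big[(1-\omega_e)\lambda_e(x_u-x_v)^2+\omega_e\tau_e\big].
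$$
An edge is *cut* if $\omega_e=1$.

A *parabola* is a function $a(t-m)^2+c$ with $a\ge0$, so constants are included. An *envelope* is a pointwise minimum of finitely many parabolas. A *breakpoint* of an envelope $f$ is a point near which $f$ is not a single polynomial. The breakpoints divide $\mathbb R$ into closed intervals called *pieces*. We denote the number of breakpoints by $\beta(f)$, and the number of distinct parabolas on the pieces by $q(f)$.

Each of these $q(f)$ parabolas occurs in every representation of $f$ as a finite minimum, and hence majorizes $f$ on $\mathbb R$. Thus $q(f)$ is also the smallest size of such a representation.

For $\lambda>0$, define the Moreau envelope
$$
M_\lambda f(t)=\min_s\{f(s)+\lambda(t-s)^2\},
$$
and let $M_\infty$ be the identity. The operator $M_\lambda$ distributes over minima, and
$$
M_\lambda\big(a(\cdot-m)^2+c\big)=\frac{a\lambda}{a+\lambda}(\cdot-m)^2+c. \tag{2.1}
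$$
In particular, it fixes constants, and $M_\lambda M_{\lambda'}=M_{\lambda''}$ with $1/\lambda''=1/\lambda+1/\lambda'$. Envelopes are closed under sums, minima, and $M_\lambda$. We record three standard facts.

**Lemma 2.1.** *For envelopes $f$ and $g$:*

1. $q(f)-1\le\beta(f)\le2(q(f)-1)$;
2. $\beta(f+g)\le\beta(f)+\beta(g)$ *and* $q(\min(f,g))\le q(f)+q(g)$;
3. $\beta(M_\lambda f)\le\beta(f)$.

*Proof.* Part 2 and the first inequality of part 1 are immediate. The difference of two parabolas changes sign at most twice. The sequence of parabolas on the pieces therefore has no subsequence $P,P',P,P'$ with $P\ne P'$. Such a Davenport–Schinzel sequence on $q$ symbols has length at most $2q-1$ [11], which proves part 1.

For part 3, let $P_0,\dots,P_\beta$ be the parabolas on the pieces $I_0,\dots,I_\beta$, from left to right. Choose a minimizer $s(t)$ in the definition of $M_\lambda f(t)$. Adding the optimality inequalities at $t$ and $t'$ gives $(t-t')(s(t)-s(t'))\ge0$. Hence the least index $i(t)$ with $s(t)\in I_{i(t)}$ is nondecreasing. Since $P_i\ge f$ for all $i$,
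$$
M_\lambda f(t)=P_{i(t)}(s(t))+\lambda(t-s(t))^2\ge M_\lambda P_{i(t)}(t)\ge M_\lambda f(t).
$$
So $M_\lambda f(t)=M_\lambda P_{i(t)}(t)$, and $M_\lambda f$ has at most $\beta+1$ pieces. ∎

### 2.1. Value functions

Let $(V,E)$ be a tree with root $\rho$, and index each edge by its lower endpoint. Let $n_v$ be the number of vertices in the subtree rooted at $v$. The *value function* $f_v(t)$ is the minimum energy of that subtree subject to $x_v=t$. Then
$$
f_v=a_v(\cdot-b_v)^2+\sum_{u\text{ child of }v}g_u,\qquad g_u=\min(c_u,M_{\lambda_u}f_u),\qquad c_u=\tau_u+\min f_u. \tag{2.2}
$$
We call $g_u$ the *message* of $u$.

For the induction it is useful to let the constants $c_u$ be arbitrary. A *formula* $S$ is a rooted binary tree in which each internal node has two children, and each node $z$ carries parameters $c_z\in\mathbb R$ and $\lambda_z\in(0,\infty]$. The *output* of $z$ is
$$
g_z=\min(c_z,M_{\lambda_z}f_z).
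$$
Here $f_z$ is a given parabola if $z$ is a leaf, and the sum of the outputs of the two children otherwise. We write $g_S$ for the output of the root, and $N_z$ for the number of leaves in the subformula rooted at $z$.

Splitting the sums in (2.2) into binary sums gives a formula with $n_v$ leaves, except that some nodes carry no truncation. Give those nodes a truncation level $\Lambda>0$. All functions in (2.2) are nonnegative, so by induction this leaves $\min(\Lambda,g_z)$ unchanged at every node. Therefore $\min(\Lambda,f_v)$ is the output of a formula with $n_v$ leaves. For large $\Lambda$, part of every piece of $f_v$ survives, and so
$$
q(f_v)\le q(\min(\Lambda,f_v)). \tag{2.3}
$$
The same argument applies to the messages and to the partial sums in (2.2).

### 2.2. Splitting a formula

The next lemma replaces all truncations along a path by a single minimum. It adapts the device used to balance arithmetic expressions [4].

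For an internal node $z$, the *branches of $z$* are the subformulas hanging from the path between $z$ and the root. They are rooted at the two children of $z$ and at the siblings of the non-root nodes of that path.

**Lemma 2.2.** *Let $S$ have $N$ leaves, and let $z$ be an internal node with branches $S_1,\dots,S_k$. Then $g_S=\min(H,C)$, where $H$ is an envelope with*
$$
\beta(H)\le\sum_{i=1}^k\beta(g_{S_i}).
$$
*If $z$ is the root, $C$ is constant. Otherwise, $C$ is the output of a formula with $N-N_z$ leaves.*

*Proof.* Let $z=z_0,z_1,\dots,z_l$ be the path to the root, and let $h_i$ be the output of the sibling of $z_{i-1}$. Put $H_0=M_{\lambda_z}f_z$, $C_0=c_z$, and
$$
H_i=M_{\lambda_{z_i}}(H_{i-1}+h_i),\qquad C_i=\min\big(c_{z_i},M_{\lambda_{z_i}}(C_{i-1}+h_i)\big).
$$
Addition and $M_\lambda$ distribute over minima, so $g_{z_i}=\min(H_i,C_i)$ by induction. Take $H=H_l$ and $C=C_l$. Lemma 2.1 gives the bound on $\beta(H)$.

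A constant can be added to the output of a formula by adding it to one leaf parabola and to all levels $c$ on the path from that leaf to the root. Moreover, two operations of the form $\min(c,M_\lambda\,\cdot)$ compose to one operation of that form. Thus, when $l\ge1$, the function $C_1$ is the output of a formula with as many leaves as the formula for $h_1$. Attaching the formulas for $h_2,\dots,h_l$ produces $C$ with $N-N_z$ leaves. ∎

### 2.3. Upper bound on the number of parabolas

For affine leaves and no Moreau envelopes, recursions of this kind have linearly many pieces [5]. For parabolas the correct order is quadratic. To obtain the exact exponent, we average Lemma 2.2 over the choice of $z$, in the spirit of randomized doubling [8].

**Theorem 2.3.** *Every formula $S$ with $N$ leaves satisfies $q(g_S)\le(4N^2+2)/3$. Consequently, on every tree and for all data and weights,*
$$
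q(f_v)\le\frac{4n_v^2+2}{3}.
$$

*Proof.* Put $\nu(g)=(3q(g)-2)/4$ and $\nu(S)=\nu(g_S)$. By (2.3), it suffices to prove $\nu(S)\le N^2$.

For $N\ge2$ and $\theta\in(N/2,N)$, the nodes with $N_z>\theta$ are internal and form a path from the root. Let $z(\theta)$ be the lowest of them, let $S_1,\dots,S_k$ be its branches, and define
$$
K_S(\theta)=(N-N_{z(\theta)})^2+2\sum_{i=1}^k\nu(S_i).
$$
For $N=1$, set $K_S\equiv1$ on $(1/2,1)$. We prove by induction on $N$ that
$$
\nu(S)\le K_S(\theta)\quad\text{for all }\theta\in(N/2,N), \tag{2.4}
$$
$$
I(S):=\int_{N/2}^N K_S(\theta)\,\frac{d\theta}{\theta^2}\le N. \tag{2.5}
$$
Since $\int_{N/2}^N\theta^{-2}d\theta=1/N$, these two statements imply $\nu(S)\le N^2$. Both hold for $N=1$, because then $q(g_S)\le2$.

Let $N\ge2$. Lemmas 2.1 and 2.2, applied at $z=z(\theta)$, give
$$
q(g_S)\le1+2\sum_{i=1}^k\big(q(g_{S_i})-1\big)+q(C).
$$
Equivalently,
$$
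4\nu(S)\le8\sum_{i=1}^k\nu(S_i)+3q(C)+1-2k.
$$
If $z$ is the root, then $k=2$ and $q(C)=1$. Otherwise $k\ge3$, and the induction hypothesis gives $3q(C)\le4(N-N_z)^2+2$. In both cases (2.4) follows.

For (2.5), let $L$ and $R$ be the two subformulas below the root, with $w\le t$ leaves respectively. Thus $N=w+t$. We distinguish two ranges of $\theta$.

1. If $t<\theta<N$, then $z(\theta)$ is the root and $\theta/2\in(t/2,t)$. Applying (2.4) to $R$ gives
$$
K_S(\theta)=2\nu(L)+2\nu(R)\le2w^2+2K_R(\theta/2).
$$
2. If $N/2<\theta<t$, then $t\ge2$, and $z=z(\theta)$ is the same node in $S$ and in $R$. Its only additional branch in $S$ is $L$. Since $N_z>\theta$,
$$
\begin{aligned}
K_S(\theta)&=K_R(\theta)+2\nu(L)+(N-N_z)^2-(t-N_z)^2\\
&\le K_R(\theta)+2w^2+w(N+t-2\theta).
\end{aligned}
$$

A change of variable shows that
$$
\int_t^N2K_R(\theta/2)\,\frac{d\theta}{\theta^2}=\int_{t/2}^{N/2}K_R(\theta)\,\frac{d\theta}{\theta^2}.
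$$
Hence the terms involving $K_R$ in the two ranges add up to exactly $I(R)$. With $y=N/(2t)$, we obtain
$$
I(S)\le I(R)+\frac{2w^2}{N}+w\int_{N/2}^t\frac{N+t-2\theta}{\theta^2}\,d\theta=I(R)+w\,(3-2y+2\ln y).
$$
Since $\ln y\le y-1$, the right-hand side is at most $t+w=N$. ∎

### 2.4. Sharpness of the bound

**Theorem 2.4.** *For every $k\ge0$, there is an instance of (1.1) on the complete binary tree with $n=2^{k+1}-1$ vertices such that*
$$
q(f_\rho)\ge m_k:=\frac{2\cdot4^k+1}{3}>\frac{n^2}{6}.
$$

*Proof.* Consider the messages $\min(\tau+\min f_\rho,M_\lambda f_\rho)$ of all instances on the complete binary tree of depth $k$, with $\tau,\lambda>0$. Let $\mathcal A_k$ be the uniform closure of this set, with additive constants allowed.

Rescaling the data and weights shows that $\mathcal A_k$ is invariant under positive multiples and invertible affine changes of variable. Now join two trees at a new root with $a_\rho=0$. The operations in (2.2) are continuous in the uniform norm, so for $g,g'\in\mathcal A_k$,
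$$
\min\big(\tau+\inf(g+g'),\,M_\lambda(g+g')\big)\in\mathcal A_{k+1}. \tag{2.6}
$$

Define
$$
D_m(t)=\min\Big(2,\ \min_{1\le j\le m}(t-4j)^2\Big).
$$
We claim that $D_{m_k}\in\mathcal A_k$. For $k=0$, take $a=\lambda=\tau=2$ and $b=4$.

Suppose that $D_m\in\mathcal A_k$, and let $F(t)=D_m(t)+D_m(t-2)-2$. Expanding the minima shows that $F$ is the minimum of the following parabolas:

- $(t-j)^2$ for even $j\in\{4,\dots,4m+2\}$;
- $2(t-j)^2$ for odd $j$ in the same range;
- further parabolas that are at least $2$ everywhere.

By (2.1), as $\epsilon\to0$ we have, uniformly in $t$,
$$
\epsilon^{-1}\min(2\epsilon,M_{16\epsilon}F(t))\longrightarrow\min\Big(2,\ 16\min_{4\le j\le4m+2}(t-j)^2\Big)=D_{4m-1}(4t-12).
$$
Thus $D_{4m-1}\in\mathcal A_{k+1}$ by (2.6). Since $m_{k+1}=4m_k-1$, the claim follows.

Finally, choose a message $g$ whose uniform distance from $D_{m_k}$, after subtracting a constant, is less than $1$. On each interval $[4j-2,4j+2]$ with $1\le j\le m_k$, the minimum of $g$ is attained at an interior point and is smaller than the values at the endpoints. A parabola active at that point majorizes $g$, so it is nonconstant and has its vertex there. This gives $m_k$ distinct nonconstant parabolas. By (2.1), they come from distinct parabolas of $f_\rho$. ∎

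## 3. Dynamic programming method

### 3.1. Numerical scheme

We store an envelope as the ordered list of its pieces and evaluate (2.2) directly.

> **Algorithm 1 (exact TH denoising on a tree).**
>
> **Input:** a rooted tree and rational $a,b,\tau,\lambda$. **Output:** a global minimizer $x$ of (1.1).
>
> 1. Visit the vertices from the leaves to the root. At $v$, compute $f_v$ by adding the messages of its children one at a time. If $v\ne\rho$, compute $c_v$, and obtain $g_v$ as the lower envelope of $c_v$ and the images under (2.1) of the parabolas of $f_v$.
> 2. Let $x_\rho$ minimize $f_\rho$.
> 3. Visit the remaining vertices from the root to the leaves. Let $u$ be a child of $v$. If $c_u\le M_{\lambda_u}f_u(x_v)$, let $x_u$ minimize $f_u$. Otherwise, let $x_u$ minimize $f_u(s)+\lambda_u(x_v-s)^2$.

### 3.2. Complexity analysis

**Theorem 3.1.** *Algorithm 1 computes a rational global minimizer of (1.1) on a tree using $O(n^3\log n)$ rational arithmetic operations and comparisons. All numbers involved have bit length polynomial in the input size.*

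*Proof.* Correctness follows from (2.2). By Theorem 2.3 and Lemma 2.1, every stored envelope has $O(n^2)$ pieces.

A sum of two envelopes is computed in linear time by merging their breakpoint lists. The lower envelope of $q$ parabolas is computed in $O(q\log q)$ operations by recursive halving and merging, since every subfamily has an envelope of linear size. A breakpoint is stored as a specified root of a rational polynomial of degree at most two. Two such roots can be compared in $O(1)$ rational operations. There are $n-1$ additions and $n-1$ messages, and steps 2 and 3 scan each list a bounded number of times. This proves the operation count.

By induction, each stored parabola is obtained by fixing $\omega$ on a subtree and minimizing the corresponding terms of $\mathcal J$ over all variables but one. Its coefficients therefore come from a linear system with entries formed directly from the input, and they have polynomial bit length. Each $x_u$ is obtained from the vertex of a stored parabola, taken to be $0$ for a constant, by at most $n$ affine maps with coefficients of polynomial length. ∎

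Theorem 3.1 also allows TH terms on the vertices. Indeed, $\min(\tau,\kappa(x_v-b)^2)$ is the message of an additional leaf with datum $b$ and $a=\lambda=2\kappa$. The theorem thus covers a robust TH fidelity term, as well as a TH sparsity penalty on $x$ combined with the penalty on its gradient.

### 3.3. Extension to truncated total variation

Now let the edge terms be $\min(\tau_e,\lambda_e|x_u-x_v|)$. Let each vertex term be continuous, bounded below, and piecewise linear with at most $J$ pieces. The algorithm of [9] evaluates (2.2) with these vertex terms and with
$$
M_\lambda f(t)=\min_s\{f(s)+\lambda|t-s|\}.
$$

**Theorem 3.2.** *In this setting, every value function and message has at most $2Jn^{\log_26}$ linear pieces.*

*Proof.* We first check that $M_\lambda$ does not increase the number of breakpoints, as in the untruncated analysis of [9]. The operator is the composition of
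$$
f\mapsto f^+,\qquad f^+(t)=\min_{s\le t}\{f(s)+\lambda(t-s)\},
$$
with its mirror image. On a maximal open interval where $f^+<f$, the function $f^+$ is affine with slope $\lambda$. The left endpoint is finite because $f$ is bounded below. It is a breakpoint of $f$, since the slope of $f$ is at most $\lambda$ on its left and exceeds $\lambda$ on its right. A finite right endpoint may be a new breakpoint, but in that case a breakpoint of $f$ inside the interval disappears.

The operators $M_\lambda$ also distribute over minima, commute with adding constants, fix constants, and are closed under composition. After making the vertex terms nonnegative, the reduction to formulas and Lemma 2.2 therefore apply unchanged.

Write $p=\beta+1$ for the number of pieces, and put $\gamma=\log_26$. Two affine functions cross at most once, so
$$
p(\min(H,C))\le2(p(H)+p(C)-1).
$$
We prove $p(g_S)\le2JN^\gamma$ by induction. The case $N=1$ follows from the last inequality.

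For $N\ge2$, split at the lowest node $z$ with $N_z>N/2$. Let its children have $N_1$ and $N_2$ leaves, and let $W=N-N_z$. All three numbers are at most $N/2$, and the remaining branches have $W$ leaves in total. Hence
$$
p(g_S)\le4J(N_1^\gamma+N_2^\gamma+2W^\gamma)\le4J(N/2)^{\gamma-1}(N+W)\le12J(N/2)^\gamma=2JN^\gamma.\qquad∎
$$

## 4. Limits of exact minimization

Both reductions below use integers written in binary. They start from the NP-complete problems PARTITION and SUBSET SUM [7]. The latter was also used in [1].

### 4.1. Signals with two channels

For a multichannel signal with a common edge set, the squares in (1.1) become squared Euclidean norms. On a path, dynamic programming over the last jump remains polynomial for any number of channels. On a tree, the monotonicity used in Lemma 2.1 is lost, and the complexity changes.

**Theorem 4.1.** *Fix a sufficiently small rational $\lambda>0$, and let $\tau=\lambda/(1+\lambda)$. Given a tree of maximum degree four and data $b_v\in\mathbb Q^2$, it is NP-hard to decide whether the minimum of*
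$$
\sum_v\|x_v-b_v\|^2+\sum_{uv\in E}\min(\tau,\lambda\|x_u-x_v\|^2),\qquad x_v\in\mathbb R^2,
$$
*is at most a given rational number.*

*Proof.* PARTITION asks whether given positive integers $s_1,\dots,s_k$ admit signs $\xi_g$ with $\sum_g\xi_gs_g=0$.

Take a path with vertices $1,\dots,N$, where $N=6k$, and put $b_i=0$ on it. Attach to vertex $i$ two leaves with data $u_i$ and $-u_i$. The vectors $u_i$ are chosen in Step 3 and satisfy
$$
\|u_i\|^2=1+O(\lambda^2). \tag{4.1}
$$
All implied constants in this proof are absolute.

*Step 1: reduction to signs.* Let $(x,\omega)$ minimize $\mathcal J$. After the leaf variables are eliminated, a cut leaf edge at $i$ contributes $\tau$, and an uncut one contributes $\tau\|x_i\mp u_i\|^2$. If $k_i$ leaf edges at $i$ are uncut, stationarity gives
$$
(1+\tau k_i)x_i+\lambda\sum_j(x_i-x_j)\in\{0,\pm\tau u_i\},
$$
where $j$ runs over the path neighbors joined to $i$ by uncut edges. Taking the inner product with $x_i$ at a path vertex of largest norm yields $\max_i\|x_i\|=O(\lambda)$. A path edge then costs $O(\lambda^3)<\tau$ when uncut, so no path edge is cut.

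Now fix the path neighbors of $i$. Let $d_i$ be their number, and put
$$
D=1+\lambda d_i,\qquad y=\lambda\sum_jx_j=O(\lambda^2).
$$
Minimize $D\|x_i\|^2-2\langle y,x_i\rangle$ plus the two leaf terms. By (4.1), the minimum values for $k_i=0,2,1$ are, respectively,
$$
2\tau-\frac{\|y\|^2}{D}=2\tau+O(\lambda^4),\qquad 2\tau\|u_i\|^2-\frac{\|y\|^2}{D+2\tau}=2\tau+O(\lambda^3),
$$
$$
\tau+\tau\|u_i\|^2-\frac{\|y\pm\tau u_i\|^2}{D+\tau}=2\tau-\lambda^2+O(\lambda^3).
$$
Hence exactly one leaf edge at each $i$ is uncut. Let $\sigma_iu_i$ be the datum of that leaf. Eliminating $x$ shows that the optimal value is the minimum over $\sigma\in\{\pm1\}^N$ of
$$
\mathcal E(\sigma)=\tau\sum_i(1+\|u_i\|^2)-\tau^2\sum_{i,j}\Gamma_{ij}\sigma_i\sigma_j\langle u_i,u_j\rangle. \tag{4.2}
$$
Here $\Gamma=((1+\tau)I+\lambda L)^{-1}$, and $L$ is the Laplacian of the path.

*Step 2: the matrix $\Gamma$.* Define
$$
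p_0=p_1=1,\qquad \lambda p_{i+1}=(1+\tau+2\lambda)p_i-\lambda p_{i-1},\qquad p_i'=p_{N+1-i}.
$$
The usual formula for the inverse of a tridiagonal matrix, which can be checked by substitution, is
$$
\Gamma_{ij}=\gamma\,p_ip_j'\quad(i\le j),\qquad \gamma=\frac1{\lambda(p_{N+1}-p_N)}>0. \tag{4.3}
$$
For $i\ge1$, the recurrence gives $0<p_i/p_{i+1}\le\lambda$ and $p_i/p_{i+1}=\lambda+O(\lambda^2)$. Also $1-O(\lambda)\le\Gamma_{jj}\le1$, since $0\preceq L\preceq4I$. Using $\Gamma_{ij}=\Gamma_{jj}p_i/p_j$ for $i\le j$, we get
$$
\Gamma_{i,i+1}=\lambda+O(\lambda^2),\qquad 0<\Gamma_{ij}\le\lambda^{|i-j|}. \tag{4.4}
$$

*Step 3: choice of the data.* Divide the path into blocks $B_g=\{3g-2,3g-1,3g\}$ for $1\le g\le2k$, and write $g^*=2k+1-g$. Put
$$
P_g=(1+\tfrac35\lambda)p_{3g},\qquad Q_g=(1+\tfrac45\lambda)p'_{3g-2},\qquad \kappa=\frac{1+\frac35\lambda}{1+\frac45\lambda},\qquad \epsilon=\frac{\lambda^2}{p_N\sum_gs_g}.
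$$
Since $p'_{3g-2}=p_{3g^*}$, we have $P_{g^*}=\kappa Q_g$. Define numbers $A_g$ and vectors $r_g,\ell_g$ by
$$
\begin{array}{lll}
A_g=P_g+\epsilon s_g,& r_g=(A_g,0)&\text{for } g\le k,\\[2pt]
A_g=P_{g^*},& r_g=(P_g,\ \epsilon\kappa(P_g-A_g))&\text{for } g>k,
\end{array}
$$
and $\ell_g=(-\epsilon A_g,Q_g)$ for all $g$. Because $\kappa Q_h=A_h$ for $h>k$, direct multiplication gives
$$
\langle r_g,\ell_h\rangle=-\epsilon A_gA_h\qquad\text{for all }g<h. \tag{4.5}
$$

Set $u_{3g-1}=(\frac35,\frac45)$, and determine $u_{3g-2}$ and $u_{3g}$ from
$$
\sum_{i\in B_g}p_iu_i=r_g,\qquad \sum_{i\in B_g}p_i'u_i=\ell_g. \tag{4.6}
$$
Divide these equations by $p_{3g}$ and $p'_{3g-2}$, respectively. The coefficient matrix of the unknowns $(u_{3g},u_{3g-2})$ becomes $I+O(\lambda^2)$. By the choice of $\epsilon$, the right-hand sides become $(1+\frac35\lambda,0)+O(\lambda^2)$ and $(0,1+\frac45\lambda)+O(\lambda^2)$. The solution is therefore unique, and
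$$
u_{3g-2}=(-\tfrac35\lambda,1)+O(\lambda^2),\qquad u_{3g}=(1,-\tfrac45\lambda)+O(\lambda^2).
$$
This proves (4.1). All data are rational and computable in polynomial time.

*Step 4: optimal signs are constant on blocks.* If $i$ and $i+1$ lie in one block, then
$$
\Gamma_{i,i+1}\langle u_i,u_{i+1}\rangle\ge\tfrac35\lambda-O(\lambda^2).
$$
Suppose that $\sigma_i\ne\sigma_{i+1}$, and reverse all signs to the right of $i$. At most $d$ pairs at distance $d$ are affected. By (4.4), the value $\mathcal E$ decreases by at least
$$
4\tau^2\Big(\tfrac35\lambda-O(\lambda^2)-\sum_{d\ge2}d\lambda^d\Big)>0.
$$
Thus an optimal $\sigma$ takes a single value $\xi_g$ on each block $B_g$.

*Step 5: conclusion.* For signs that are constant on blocks, (4.2), (4.3), (4.5), and (4.6) give
$$
\mathcal E=\mathcal E_0+\tau^2\gamma\epsilon\Big(\sum_{g=1}^{2k}A_g\xi_g\Big)^2,
$$
where $\mathcal E_0$ is independent of $\xi$ and computable in polynomial time. Moreover,
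$$
\sum_{g=1}^{2k}A_g\xi_g=\sum_{g\le k}P_g(\xi_g+\xi_{g^*})+\epsilon\sum_{g\le k}s_g\xi_g.
$$
We have $P_g\ge1$ and $P_{g+1}\ge\lambda^{-3}P_g$. Hence the first sum on the right has modulus at least $1$, unless $\xi_{g^*}=-\xi_g$ for every $g$, in which case it vanishes. The second term has modulus at most $\lambda^2<1$. Therefore the minimum is at most $\mathcal E_0$ exactly when the PARTITION instance is solvable. ∎

### 4.2. Graphs of treewidth two

**Theorem 4.2.** *Minimizing the scalar weighted model (1.1) is NP-hard on chains of triangles, which have treewidth two.*

*Proof.* Let positive integers $s_1,\dots,s_k$ and $Z$ form an instance of SUBSET SUM. Put $R=2+\sum_is_i$ and $B=R+Z$.

Take triangles $v_{i-1}v_im_i$ for $1\le i\le k$. Set $a_{v_0}=a_{v_k}=1$, $b_{v_0}=0$, and $b_{v_k}=B$, and let all other vertex weights vanish. Give the edge $v_{i-1}v_i$ the parameters $(\lambda,\tau)=(1/(2s_i),s_i)$. Give both edges at $m_i$ the parameters $(1/s_i,2B)$.

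Cutting an edge at some $m_i$ costs $2B$. Suppose that no such edge is cut, and regard the coefficients $\lambda_e$ as conductances. The $i$th triangle then has resistance $2s_i$ if $v_{i-1}v_i$ is cut, and resistance $s_i$ otherwise. The two fidelity terms add resistance $2$ in series. If $y$ is the sum of $s_i$ over the cut edges, then
$$
\min_x\mathcal J(x,\omega)=y+\frac{B^2}{R+y}=2B-R+\frac{(y-Z)^2}{R+y}.
$$
Hence $\min\mathcal G\le2B-R$ exactly when some subset of the $s_i$ sums to $Z$. ∎

## 5. Conclusions

The gradient-domain TH model can be minimized exactly on every tree in strongly polynomial time, for arbitrary weights and thresholds. Its value functions consist of $\Theta(n^2)$ parabolas in the worst case. Unless $\mathrm P=\mathrm{NP}$, polynomial solvability in this generality extends neither to two coupled channels nor to treewidth two.

Two questions remain open. The first is whether the running time can be reduced to nearly quadratic. The second is whether Theorems 2.4 and 4.2, which use non-uniform weights, also hold when all weights are equal.
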